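# A Hit-and-Run Sequence That Learns Its Own Directions Converges on Every Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

Artificial centering hit-and-run samples a convex body along directions that it learns from its own past. Kaufman and Smith proposed it in 1998 as a heuristic, and it has since been used without a proof that it samples the right distribution. We show that it does. For every convex body and every affinely spanning warm-up set, the unmodified sequence obeys the strong law of large numbers and converges to the uniform distribution in total variation. Its limiting dynamics have a relaxation time that is polynomial in the dimension and independent of the shape of the body. We furthermore prove a finite-time guarantee under polynomial thinning. In that case the stored points become nearly independent and uniform after a number of moves that is polynomial in the dimension and the size of the warm-up set, and polylogarithmic in the accuracy and in the distortion of that set.

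## 1. Introduction

The hit-and-run walk draws a random line through its current point and moves to a uniform point of the chord that a convex body $K\subset\mathbb R^d$ cuts from this line. Smith proved that it converges to the uniform distribution [1]. Sampling from convex bodies has since become a basic tool of learning theory, for instance for drawing hypotheses from a version space [2], for convex optimisation [3], and for differential privacy [4].

The speed of the walk depends on the shape of $K$. Lovász and Vempala bounded its mixing time by a polynomial in the dimension and the aspect ratio, even for starting points near a corner [5]. Narayanan, Rajaraman, and Srivastava obtained such a bound when only coordinate directions are allowed [6]. Provable algorithms remove the polynomial dependence on the aspect ratio in a separate rounding phase, which alternates sampling with changes of coordinates [7, 8].

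Kaufman and Smith suggested a simpler remedy [9]. Their *artificial centering hit-and-run* (ACHR) keeps all past points $X_1,\dots,X_t$ and moves in the direction
$$
X_I-M_t,\qquad M_t=\frac1t\sum_{i\le t}X_i,\qquad I\text{ uniform on }\{1,\dots,t\}.
$$
Long axes of the body should then be chosen more often, and no matrix is ever formed. ACHR and its variants became standard in the analysis of metabolic networks [10]. However, the sequence is not a Markov chain, and the absence of a convergence guarantee is a recurring objection to it [11–13]. To our knowledge, its convergence has remained open.

The theory of adaptive Markov chain Monte Carlo began with the adaptive Metropolis algorithm [14]. Its standard results assume that consecutive kernels become close in total variation and that mixing times stay under control [15, 16]. Neither assumption is available for ACHR. Each kernel is carried by finitely many lines, and a move of the centre typically tilts nearly all of them, so consecutive kernels are almost mutually singular. Moreover, the algorithm has no safeguard against a collapse of its directions onto a hyperplane. Vihola studied the analogous collapse of the adaptive Metropolis covariance. He excluded it for a class of one-dimensional targets and for a variant with a fixed proposal component [17]. Hird, Maire, and Negrea recently gave finite-time bounds for preconditioners that are learned in a separate stage from a contractive chain [18].

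In this paper, we prove that ACHR converges on every convex body, without any modification (Theorem 5.6). We also prove that ACHR rounds and samples the body in polynomial time if a polynomial number of moves is made between stored points (Theorem 4.3). We do not obtain a polynomial bound on the burn-in without this thinning.

The main external input is the theorem of [6]. We also use several known ideas. Small entropy production forces local equilibrium [19, 20]. A logarithmic determinant limits how often a new vector can lie far outside the ellipsoid of its predecessors [21]. A basis of maximal determinant represents all other vectors with bounded coefficients [22]. That a walk inflates its own proposal in a flat direction was observed in [17].

Section 2 defines the sequence. Sections 3, 4, and 5 treat a fixed, a thinned, and the full archive of past points, in this order. Section 6 concludes.

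## 2. Learning the directions of hit-and-run from its past

### 2.1 Formalism

**Notation 1.** $K$ is a compact convex set with non-empty interior, and $\pi$ is the uniform distribution on $K$. The operator $\Pi_v$ averages a function over the chords parallel to $v$. It is an orthogonal projection in $L^2(\pi)$, and $\Pi_0$ is the identity. For $G\succ0$, we write $|x|_G=(x^\top G^{-1}x)^{1/2}$. Exponents written $O(1)$ are absolute constants.

**Definition 2.1.** Let $X_1,\dots,X_w\in K$ be warm-up points, and let the integer $s\ge1$ be the thinning. Given the *archive* $X_1,\dots,X_N$ with mean $M_N$, start at $X_N$ and make $s$ moves. Each move draws a fresh uniform index $I\le N$ and goes to a uniform point of the chord through the current point in the direction $X_I-M_N$. If the direction is zero or the chord is a point, the walk stays where it is. The end point is stored as $X_{N+1}$.

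The algorithm of Kaufman and Smith is the case $s=1$.

**Assumption 1.** The warm-up points affinely span $\mathbb R^d$.

This assumption holds throughout. It is necessary, since the sequence never leaves the affine hull of the warm-up points. It is satisfied almost surely (a.s.) after $d$ steps of ordinary hit-and-run from an interior point. A random warm-up is handled by conditioning on it.

The sequence commutes with invertible affine maps. We may therefore assume that $\pi$ has mean $0$ and identity covariance. Then $K$ contains the unit ball and lies in the ball of radius $d+1$ [23]. We write $\Delta=2(d+1)$ for the resulting bound on its diameter.

**Definition 2.2.** Let $r(x)$ be the distance from $x\in K$ to the boundary. The *depth* of $x$ relative to $z\in K$ is
$$
\delta_z(x)=\max\{\delta\in[0,1]:\ x\in\delta z+(1-\delta)K\}.
$$

Both functions are concave. Moreover, $\delta_z(z)=1$ and $r(x)\ge\delta_z(x)\,r(z)$.

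**Lemma 2.3.** *Let $x,z,M\in K$.*

*(a) The chord through $x$ in the direction $z-M$ contains $x+\tau(z-M)$ for all $0\le\tau\le\delta_M(x)$.*

*(b) This chord contains a point whose depth relative to $M$ is at least $\delta_z(x)$.*

*(c) If $M'=(1-\alpha)M+\alpha x$ with $0\le\alpha<1$, then $\delta_{M'}(x)\ge\delta_M(x)$.*

*(d) For each of $\ell$ consecutive moves, choose $r$ or some $\delta_z$, depending on the past and on the direction. Let $\xi_j\in[0,1]$ be its value at the new point divided by its maximum on the chord, with $0/0=1$. Then $\xi_1\cdots\xi_\ell\ge16^{-\ell}$ except with probability at most $2^{-\ell}$.*

*Proof.* If $x=\delta M+(1-\delta)y$ with $y\in K$, then $x+\delta(z-M)=\delta z+(1-\delta)y$. This proves (a), and exchanging $z$ and $M$ proves (b). Substituting for $M$ gives $(1-\alpha+\alpha\delta)x=\delta M'+(1-\alpha)(1-\delta)y$, which proves (c).

For (d), concavity gives $\mathbb P(\xi_j<u)\le u$, conditionally on the past and the direction. The conditional mean of $\xi_j^{-1/2}$ is thus at most $2$. Apply Markov's inequality to the product. ∎

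### 2.2 Interpretation

The empirical measure of the archive follows a Robbins–Monro recursion with gain $1/N$. The warm-up points act as a prior guess of the shape of $K$, and their weight vanishes. This guess may be badly wrong, for example exponentially thin.

Two effects correct it. First, if the walk lingers in a corner, the archive acquires points there, and their directions lead from the corner to the centre. Second, if the archive is much thinner than the body, the walk diffuses out of the region that the archive occupies and widens it. The following sections quantify both effects.

## 3. Convergence for a fixed archive

Fix $X_1,\dots,X_N\in K$ and an arbitrary centre $M\in K$, and put $v_i=X_i-M$. One move has the positive semidefinite transition operator and Dirichlet form
$$
P=\frac1N\sum_{i\le N}\Pi_{v_i},\qquad
\mathcal E(g)=\langle g,g-Pg\rangle=\frac1N\sum_{i\le N}\|g-\Pi_{v_i}g\|_{L^2(\pi)}^2 .
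$$

**Theorem 3.1** (Narayanan, Rajaraman, and Srivastava [6]). *Let a convex body $\Omega\subset\mathbb R^d$ lie between two concentric axis-parallel cubes whose sides have ratio $\rho$. Start lazy coordinate hit-and-run from a density at most $B$ with respect to the uniform distribution on $\Omega$. For $\varepsilon<1/2$, it is within total variation distance $\varepsilon$ of that distribution after $(2d\rho)^{O(1)}\log(B/\varepsilon)$ steps.*

The autocorrelations of every bounded centred function therefore decay at the exponential rate $(2d\rho)^{-O(1)}$. By the spectral theorem and the density of bounded functions, the walk has a spectral gap of this order. Thus
$$
\int_\Omega(g-g_\Omega)^2\le(2d\rho)^{O(1)}\sum_{j\le d}\int_\Omega(g-\Pi^\Omega_jg)^2, \tag{1}
$$
where $g_\Omega$ is the mean of $g$ on $\Omega$, and $\Pi_j^\Omega$ averages over the chords of $\Omega$ in the $j$th coordinate direction.

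**Lemma 3.2.** *Let $\omega_i\ge0$ have sum $W\ge1$. Suppose that $G=\sum_i\omega_iv_iv_i^\top\succ0$ and that $\omega_iv_iv_i^\top\preceq G/k$ for all $i$ and some $k>0$. For $R\ge1$, put $\Omega=\{x\in K:|x-M|_G\le R\}$. Then*
$$
\int_\Omega(g-g_\Omega)^2\,d\pi\le(2dWR)^{O(1)}\,\frac Nk\,\mathcal E(g).
$$

*Proof.* Use coordinates in which $G=I$, and consider the convex set
$$
\Big\{M+W^{-1/2}\sum_i\omega_i\phi_iv_i:\ \phi_i\ge0,\ \sum_i\omega_i\phi_i^2\le1\Big\}.
$$
By the Cauchy–Schwarz inequality, it lies in $K$ and within distance $1$ of $M$. The choices $\phi_i=\langle v_i,\pm e\rangle_+$ show that its width in any unit direction $e$ is at least $W^{-1/2}$. By John's theorem, $\Omega$ contains a ball of radius $1/(2d\sqrt W)$.

Write $I=\sum_ip_iu_iu_i^\top$, where the $u_i$ are the normalised non-zero $v_i$. Here $p_i\le1/k$ and $\sum_i p_i=d$. If at most $k/2$ terms are deleted, the remaining sum is at least $I/2$. For every unit $e$, some remaining vector then has $\langle u_i,e\rangle^2\ge1/(2d)$.

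Choose remaining vectors $b_1,\dots,b_d$ of maximal absolute determinant. By Cramer's rule, the parallelepiped $\{\sum_j t_jb_j:|t_j|\le1\}$ contains all remaining $\pm u_i$. It therefore contains the ball of radius $(2d)^{-1/2}$, and it lies in the ball of radius $d$. Hence (1) holds in the basis $b_1,\dots,b_d$ with $\rho\le(2dWR)^{O(1)}$.

The right side of (1) does not decrease if $\Pi_j^\Omega g$ is replaced by $\Pi_{b_j}g$, because the latter is also constant on those chords. We may then extend the integrals to $K$. Repeating the selection gives at least $k/(2d)$ disjoint bases, and summing their inequalities proves the claim. ∎

**Lemma 3.3.** *(a) If $\frac1N\sum_iv_iv_i^\top\succeq\gamma I$ with $0<\gamma\le1$, then $P$ has spectral gap at least $(\gamma/2d)^{O(1)}$.*

*(b) In Lemma 3.2, take $R=400d$, and let $A\subset\{x\in K:|x-M|_G\le2\}$ be measurable. If $\Omega\ne K$ or $\pi(A)\le1/16$, then*
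$$
\pi(\mathbf 1_Ag^2)\le\tfrac18\pi(g^2)+(2dW)^{O(1)}\,\frac Nk\,\mathcal E(g).
$$

*Proof.* For (a), take $\omega_i=1/N$, $k=\gamma N/\Delta^2$, and $R=\Delta/\sqrt\gamma$. Then $\Omega=K$.

For (b), we first show that $\pi(A)\le\pi(\Omega)/16$. This is assumed if $\Omega=K$. Otherwise, some $z\in K$ has $|z-M|_G=R$. The $32$ sets
$$
(1-5j/R)A+(5j/R)z,\qquad j=0,\dots,31,
$$
are disjoint subsets of $\Omega$. Each has at least half the volume of $A$, because $5j/R\le1/(2d)$. In both cases,
$$
\pi(\mathbf 1_Ag^2)\le2\pi(A)g_\Omega^2+2\int_\Omega(g-g_\Omega)^2d\pi
\le\tfrac18\pi(g^2)+2\int_\Omega(g-g_\Omega)^2d\pi ,
$$
and Lemma 3.2 applies. ∎

**Lemma 3.4.** *For a bounded $f\ge0$, put $H(f)=\pi(f\log f)$. Then $H(f)-H(Pf)\ge\mathcal E(\sqrt f)$. If $\pi(f)=1$, then also $H(f)-H(Pf)\ge\frac12\|f-Pf\|_1^2$.*

*Proof.* By homogeneity, assume $\pi(f)=1$. By convexity, $H(f)-H(Pf)$ is at least the average of
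$$
H(f)-H(\Pi_{v_i}f)=\mathrm{KL}(f\,\|\,\Pi_{v_i}f).
$$
This divergence is at least $\|\sqrt f-\sqrt{\Pi_{v_i}f}\|_2^2\ge\|\sqrt f-\Pi_{v_i}\sqrt f\|_2^2$. The second claim follows from Pinsker's and Jensen's inequalities. ∎

## 4. Convergence in polynomial time for a thinned archive

**Notation 2.** The *distortion* $\kappa\ge1$ is the smallest number such that a translate of $K/\kappa$ lies in the convex hull of the warm-up points. The directions are *$(\eta,\sigma)$-spread* if, for every unit vector $e$, at least a fraction $\eta$ of them satisfy $|\langle v_i,e\rangle|\ge\sigma$.

The convex hull of the warm-up points contains a ball of radius $1/\kappa$. The directions $X_i-M_N$ are therefore always $(1/N,1/\kappa)$-spread. The centre $z$ of this ball is a convex combination of archive points, so $\delta_z(M_N)\ge1/N$ and $r(M_N)\ge1/(\kappa N)$.

**Lemma 4.1.** *Fix $(\eta,\sigma)$-spread directions and a starting point $x$ with $r(x)\ge r_0$, where $0<\sigma,r_0\le1$. Let $u\ge1$ and $\ell=\lceil8(d+u)/\eta\rceil$. After $\ell$ moves, the law of the walk is within total variation distance $2e^{-u}$ of a law whose density with respect to $\pi$ is at most*
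$$
\exp\big(O(\ell^2+\ell\log(1/(\sigma r_0)))\big).
$$

*Proof.* Select a direction whenever its distance from the span of the previously selected ones is at least $\sigma$. Until $d$ are selected, each move succeeds with probability at least $\eta$. By Chernoff's bound, we obtain $d$ directions except with probability $e^{-u}$. By Lemma 2.3(d), all visited points have $r\ge16^{-\ell}r_0$ except with probability $2^{-\ell}\le e^{-u}$.

Fix the indices and restrict the law to these two events. The signed lengths of the moves with non-zero direction lie in $[-\Delta,\Delta]$, and their joint density is at most $(16^\ell/r_0)^\ell$. The end point is an affine function of these lengths, with a $d\times d$ minor of size at least $(\sigma/\Delta)^d$. Integrating out the other lengths bounds its Lebesgue density by $(2\Delta16^\ell/r_0)^\ell(\Delta/\sigma)^d$. Multiply by $\operatorname{vol}K\le\Delta^d$ and normalise. ∎

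The last archive point may be arbitrarily close to the boundary. Its own direction removes this difficulty.

**Lemma 4.2.** *Start at $X_N$, use the centre $M_N$, and make $\ell=\lceil Nu\rceil$ moves, where $u\ge1$. Except with probability $2e^{-u}$, the end point has $r\ge16^{-\ell}/(\kappa N)$.*

*Proof.* The index $N$ is drawn except with probability $e^{-u}$. Until it is first drawn, follow $\delta_{X_N}$, which starts at $1$. From that move on, follow $\delta_{M_N}$. By Lemma 2.3(b), the switch loses nothing. Lemma 2.3(d) then bounds the final depth from below by $16^{-\ell}$. ∎

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1/2$ and*
$$
N_0=\big\lceil C\big(w+d\log(2d\kappa)+\log(1/\varepsilon)\big)\big\rceil .
$$
*Let $T>N_0$ and $L=w+\log(\kappa T/\varepsilon)$. If $s\ge L^{C'}$ for a sufficiently large absolute constant $C'$, then the joint law of $(X_{N_0+1},\dots,X_T)$ is within total variation distance $\varepsilon$ of that of independent uniform points of $K$.*

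*Proof.* Note that $L\ge w\ge d+1$ and $N_0\le L^{O(1)}$. The scatter matrices $G_N=\sum_{i\le N}(X_i-M_N)(X_i-M_N)^\top$ satisfy
$$
G_{N+1}=G_N+\tfrac N{N+1}(X_{N+1}-M_N)(X_{N+1}-M_N)^\top,\qquad
\kappa^{-2}I\preceq G_N\preceq N\Delta^2I. \tag{2}
$$
Call the archive *round* if $|x-M_N|_{G_N}\le R=400d$ for all $x\in K$.

*Step 1: an archive that is not round grows.* Let $N\le N_0$, and condition on an archive that is not round. Apply Lemmas 4.2 and 4.1 with $u=5$. After $L^{O(1)}$ moves, and up to an error $4e^{-5}$, the walk has a density $f_0\le e^b$ with $1\le b\le L^{O(1)}$. There remain $m\ge s/2$ moves.

Put $f_j=P^jf_0$. The numbers $\|f_j-f_{j+1}\|_1$ are non-increasing. By Lemma 3.4, their squares sum to at most $2b$. Hence $\|f_m-Pf_m\|_1\le\sqrt{2b/m}$.

Let $g=\sqrt{1+f_m}$. Reversibility and the inequality $(\sqrt x-\sqrt y)^2\le(x-y)(\log x-\log y)$ give
$$
\mathcal E(g)\le\langle f_m-Pf_m,\log(1+f_m)\rangle\le(b+1)\sqrt{2b/m}.
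$$
Apply Lemma 3.3(b) with $\omega_i=1$, $k=1$, and $A=\{x\in K:|x-M_N|_{G_N}\le2\}$. Since $\pi(g^2)=2$,
$$
\mathbb P(X_{N+1}\in A)\le4e^{-5}+\tfrac14+L^{O(1)}s^{-1/2}\le\tfrac12 .
$$
By (2), $\det G_{N+1}\ge3\det G_N$ with conditional probability at least $1/2$.

*Step 2: the archive becomes round.* By (2), the determinant can triple at most $d\log(\kappa^2\Delta^2N_0)$ times up to time $N_0$. For large $C$, this is less than $(N_0-w)/4$. By Azuma's inequality, some archive of size at most $N_0$ is round, except with probability $e^{-(N_0-w)/8}\le\varepsilon/4$. As $K$ contains the unit ball and $G_N$ increases, we then have $G_{N_0}\succeq R^{-2}I$.

*Step 3: subsequent points are nearly independent.* Let $N_1=L^{O(1)}\ge2N_0$ be chosen below. Put $\gamma=1/(R^2N_1)$ and $r_0=\varepsilon/(4dT)$. Call an archive *regular* if $G_N\succeq\gamma NI$ and, in case $N>N_1$, also $r(X_N)\ge r_0$.

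The directions of a regular archive are $(\gamma/(2\Delta^2),\sqrt{\gamma/2})$-spread. Apply Lemma 4.1 with $u=\log(32T/\varepsilon)$, preceded by Lemma 4.2 if $N\le N_1$. After $L^{O(1)}$ moves, the law is within $\varepsilon/(8T)$ of one with density at most $\exp(L^{O(1)})$. By Lemma 3.3(a), the spectral gap is at least $L^{-O(1)}$. Given a regular archive, $X_{N+1}$ is therefore within $\varepsilon/(4T)$ of $\pi$.

Now continue $X_1,\dots,X_{N_0}$ with independent uniform points instead. A uniform point has $r<r_0$ with probability at most $1-(1-r_0)^d\le dr_0$. Thus all new points have $r\ge r_0$, except with probability $\varepsilon/4$.

Apply Hoeffding's inequality to the first and second moments of the new points. For a suitable $N_1=L^{O(1)}$, their scatter matrix is at least $\frac12(N-N_0)I\succeq\frac N4I$ for all $N_1<N\le T$, except with probability $\varepsilon/4$. The matrix $G_N$ dominates this scatter matrix. Together with Step 2, all archives of sizes $N_0,\dots,T$ in this continuation are regular, except with probability $3\varepsilon/4$.

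Couple the true sequence to this continuation maximally, one point at a time. This adds at most $\varepsilon/4$ to the probability that they differ. ∎

**Remark.** The total cost up to the first good sample is $L^{O(1)}$ chord computations. The warm-up points may lie on the boundary, and their distortion may be exponentially large in $d$.

## 5. Convergence for the full archive

We now take $s=1$. The index drawn at time $t$ is $I_t$, and $\mathcal F_t$ is the history up to $X_t$. The constants $c,C>0$ may depend on $K$, on the warm-up points, and on parameters that have been fixed. An *epoch* is an interval $[n,2n)$ with $n=2^j\ge w$.

### 5.1 Distance from the boundary

Let $D_t=\delta_{M_t}(X_t)$. Define $\xi_t$ as in Lemma 2.3(d) for the function $\delta_{M_t}$. By Lemma 2.3(c),
$$
D_{t+1}\ge\delta_{M_t}(X_{t+1})=\xi_t\max_{\text{chord}}\delta_{M_t}\ge\xi_tD_t. \tag{3}
$$

**Lemma 5.1.** *(a) A.s., only $o(n)$ times of the epoch $[n,2n)$ have $D_t<\exp(-(\log n)^{d+2})$.*

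*(b) For every $\varepsilon>0$, there is $\delta_0>0$ such that, a.s. for all large $n$,*
$$
\sum_{w\le t<n}\frac{\mathbf 1\{D_t\ge\delta_0\}}t\ge(1-\varepsilon)\log n .
$$

*Proof.* Let $\|\cdot\|_t$ be the norm whose unit ball is the Macbeath region $B_t=(K-M_t)\cap(M_t-K)$. We need two properties of these norms.

First, the bodies $tB_t$ increase. Indeed, for $y\in B_t$,
$$
(t+1)M_{t+1}\pm ty=t(M_t\pm y)+X_{t+1}\in(t+1)K .
$$
Thus $\Phi_t=\log\operatorname{vol}(tB_t)$ is non-decreasing and at most $C\log t$. For $n=2^j$, put $\Gamma_j=\lceil1+\Phi_{2n}-\Phi_n\rceil$. Then
$$
\sum_{j\le J}\Gamma_j\le CJ. \tag{4}
$$

Second,
$$
\frac1t\sum_{i\le t}\|X_i-M_t\|_t\le2d. \tag{5}
$$
To see this, note that $\|y\|_t$ is the maximum of $|\langle h,y\rangle|$ over the polar body of $K-M_t$. For $h$ in this polar body, the numbers $\langle h,X_i-M_t\rangle$ are at most $1$ and have mean zero. Their mean absolute value is therefore at most $2$. A tuple $h_1,\dots,h_d$ of maximal determinant gives $\|y\|_t\le\sum_j|\langle h_j,y\rangle|$, and (5) follows.

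Fix $\varepsilon\in(0,1)$ and an epoch, and write $\Gamma=\Gamma_j$. Call $t$ *crowded* if at least $pt$ indices $i\le t$ have $\|X_i-X_t\|_t\le1/2$, where $p=c(\varepsilon/\Gamma)^{d+1}$. We claim that at most $2\varepsilon n$ times of the epoch are not crowded.

Split the epoch into at most $\Gamma$ intervals on each of which $\Phi$ varies by at most $1$. Let $b$ be the last time of such an interval. Nested symmetric convex bodies with volume ratio at most $e$ agree up to a factor depending only on $d$. Hence $\|\cdot\|_t\le C\|\cdot\|_b$ on the interval. By (5), all but $\varepsilon n/\Gamma$ of its points satisfy $\|X_t-M_b\|_b\le4d\Gamma/\varepsilon$.

Partition this ball into at most $(C\Gamma/\varepsilon)^d$ cells whose diameter is at most $1/2$ in all norms of the interval. Within each cell, only the first $2pn$ visits can fail to be crowded. Summing over cells and intervals proves the claim, if $c$ is small.

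At a crowded time, with probability at least $p$, the drawn index satisfies $\|X_{I_t}-X_t\|_t\le1/2$. Call this a *reset*. The chord then contains $M_t+(X_t-X_{I_t})$, whose depth relative to $M_t$ is at least $1/2$. By (3), $D_{t+1}\ge\xi_t/2$.

For the moment, regard $\Gamma$ as a fixed integer at most $Cj$, and put $\ell=\lceil2/(\varepsilon p)\rceil$. Let $E_t$ be the event that $[t-\ell,t)$ contains at least $\ell/2$ crowded times and yet $D_t<16^{-\ell}/2$. On $E_t$, either there was no reset or the product of the $\xi$'s was below $16^{-\ell}$. Therefore
$$
\mathbb P(E_t\mid\mathcal F_{t-\ell})\le(1-p)^{\ell/2}+2^{-\ell}\le2\varepsilon .
$$
Apply Azuma's inequality in each residue class modulo $\ell$. For large $n$, at most $3\varepsilon n$ of these events occur in $[n+\ell,2n)$, except with probability $\ell e^{-cn/\ell}$. Since $\ell$ is polylogarithmic in $n$, these probabilities are summable over $j$ and $\Gamma\le Cj$. We may thus use the actual value $\Gamma_j$.

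By the claim, at most $4\varepsilon n$ windows $[t-\ell,t)$ in the epoch contain fewer than $\ell/2$ crowded times. Consequently, a.s. for all large $j$,
$$
D_t\ge\exp(-C_\varepsilon\Gamma_j^{d+1})\quad\text{for all but }8\varepsilon n\text{ times of the epoch}. \tag{6}
$$
Part (a) follows because $\Gamma_j\le Cj$ and $\varepsilon$ is arbitrary.

For (b), inequality (4) shows that at most $\varepsilon J$ of the epochs with $j\le J$ have $\Gamma_j>C/\varepsilon$. On the others, (6) supplies a constant $\delta_0$. The times in these epochs with $D_t<\delta_0$ contribute at most $9\varepsilon J+O(1)$ to $\sum1/t$. Rescale $\varepsilon$. ∎

### 5.2 Distance from hyperplanes

A few outlying points can make the covariance of the archive non-singular, but their directions are rarely drawn. We need many points away from every hyperplane.

**Lemma 5.2.** *For every $a>0$, there is $C_a$ such that the following holds a.s. for all large $n$. For every hyperplane, at least $n^{1-a}$ of the points $X_1,\dots,X_n$ are at distance at least $n^{-C_a}$ from it.*

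*Proof.* Fix a small $\varepsilon<a/6$. Take $\delta_0$ from Lemma 5.1(b), and put $\chi_t=\mathbf 1\{D_t\ge\delta_0\}$. Choose $p\in(0,1)$ with $(\delta_0/2)^p/(1+p)\ge1-\varepsilon$.

It suffices to consider the compact family of functions $h(x)=\langle e,x\rangle-b$ with $|e|=1$ and $|b|\le d+1$. Define the non-decreasing sequence
$$
\psi_n=\min_h\sum_{t\le n}|h(X_t)|^p .
$$

We first show that $\psi_n\to\infty$. Fix $i\le w$. By Lemma 2.3(a), with conditional probability at least $\chi_t/(2t)$, we have $I_t=i$ and $X_{t+1}-X_t=\tau(X_i-M_t)$ for some $|\tau|\ge\delta_0/4$. By the conditional Borel–Cantelli lemma, this a.s. happens infinitely often for each $i\le w$.

If $\psi_n$ were bounded, compactness would give one $h$ with $\sum_t|h(X_t)|^p<\infty$. Then $h(X_t)\to0$ and $h(M_t)\to0$. The moves just described would force $h(X_i)=0$ for all $i\le w$, contrary to Assumption 1.

Now fix $h$. Given $\mathcal F_t$ and $I_t$, the value $h(X_{t+1})$ is uniform on an interval of length at least $D_t|\langle e,X_{I_t}-M_t\rangle|$. The $p$th absolute moment on an interval of length $l$ is at least $(l/2)^p/(1+p)$. Averaging over $I_t$ gives
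$$
\mathbb E\big[|h(X_{t+1})|^p\mid\mathcal F_t\big]\ge(1-\varepsilon)\chi_t\psi_t/t .
$$
For adapted $Y_t\in[0,\Delta]$, the inequality $e^{-y}\le1-(1-\varepsilon)y$ on $[0,\varepsilon]$ yields the usual exponential supermartingale, and thus
$$
\mathbb P\Big(\sum Y_t\le(1-\varepsilon)\sum\mathbb E[Y_t\mid\mathcal F_{t-1}]-u\Big)\le e^{-\varepsilon u/\Delta}.
$$
Apply this with $u=C\log n$ on a net of functions $h$ with uniform mesh $n^{-1/p}$ on $K$. The net has polynomial size, and passing to it changes $\sum_{t\le n}|h(X_t)|^p$ by at most $1$. A.s. for all large $n$,
$$
\psi_n\ge(1-\varepsilon)^2S_n-C\log n,\qquad S_n=\sum_{w\le t<n}\chi_t\psi_t/t .
$$
Since $\psi_t\to\infty$, Lemma 5.1(b) gives $S_n/\log n\to\infty$. Eventually $\psi_n\ge(1-3\varepsilon)S_n$, and so
$$
S_{n+1}\ge S_n\big(1+(1-3\varepsilon)\chi_n/n\big).
$$
A second use of Lemma 5.1(b) shows that $\psi_n\ge n^{1-5\varepsilon}$ eventually. Points with $|h|<n^{-1/p}$ contribute at most $1$ in total, and every other point contributes at most $\Delta$. The claim follows with $C_a=1/p$. ∎

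### 5.3 The moving centre

Over a short block of time, recent points are unlikely to be drawn, so we can freeze the list of points. We cannot freeze the centre in total variation. Instead, we follow the pair $(X_t,M_t)$.

**Notation 3.** In the epoch $[n,2n)$, put $\lambda=(\log n)^{d+2}$, and call $t$ *deep* if $D_t\ge e^{-\lambda}$. Divide the epoch into blocks of length $m$, the largest power of two not exceeding $n^{1/4}$. Let $\mathcal E_{b,M}$ be the Dirichlet form for the points $X_1,\dots,X_b$ and the centre $M$. The block starting at $b$ is *frozen* if all indices drawn in it are at most $b$.

A block is frozen except with probability $m^2/n$, independently of $\mathcal F_b$. Conditionally on this event, its indices are independent and uniform on $\{1,\dots,b\}$.

**Lemma 5.3.** *Suppose that the conclusion of Lemma 5.2 holds at $n$, and put $\eta=n^{-a}/2$. Condition on a block being frozen, and on $\mathcal F_t$ for a deep time $t$ such that $t$ and $t+4d$ lie in the block. There is an event in $\mathcal F_{t+4d}$, of conditional probability at least $\eta^{4d}/2$, given which $(X_{t+4d},M_{t+4d})$ has density at most $e^{C\lambda}$ with respect to $\pi\otimes\pi$.*

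*Proof.* Put $\ell=4d$ and $\sigma=n^{-C_a}$. For $0\le j<\ell$, write
$$
X_{t+j+1}=X_{t+j}+\tau_jv_j,\qquad v_j=X_{I_{t+j}}-M_{t+j},
$$
with $\tau_j=0$ if $v_j=0$. For fixed indices, the $v_j$ and the map $\Theta=(X_{t+\ell},(t+\ell)M_{t+\ell})$ are polynomials in $\tau$ of degree at most $\ell$. At $\tau=0$,
$$
v_j=u_j:=X_{I_{t+j}}-\frac{tM_t+jX_t}{t+j},\qquad
\partial_j\Theta=\big(u_j,(\ell-j)u_j\big).
$$

We select one column of this Jacobian from each of the $2d$ consecutive pairs of moves. Let $(e,e')$ be a unit vector orthogonal to the columns selected so far. For at least one $j$ in the next pair, $|e+(\ell-j)e'|\ge c$. For this $j$, require that
$$
|\langle u_j,e+(\ell-j)e'\rangle|\ge c\sigma,
$$
and select its column. For the other move $j'$ of the pair, require that $|u_{j'}|\ge\sigma$. Each requirement has probability at least $\eta$. With probability at least $\eta^{4d}$, the selected minor $J(\tau)$ thus satisfies $|J(0)|\ge(c\sigma)^{2d}$, and all $|u_j|\ge c\sigma$.

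Fix such indices. Given the earlier coefficients, each $\tau_j$ is uniform on an interval containing $0$. The Remez inequality states that a non-zero polynomial of degree at most $q$ is below $\theta$ times its maximum modulus on at most a fraction $4\theta^{1/q}$ of an interval. Apply it one variable at a time, with the later variables set to zero, to $J$ and to each $\langle v_j,u_j\rangle$. With probability at least $3/4$, all these polynomials retain a constant fraction of their moduli at $0$. Then $|J(\tau)|\ge n^{-C}$ and $|\tau_j|\le\Delta/|v_j|\le n^C$.

By (3) and Lemma 2.3(d), all $D_{t+j}$ are at least $16^{-\ell}e^{-\lambda}$ with probability at least $15/16$. Restricted to both events, $\tau$ has density at most $e^{C\lambda}$, by Lemma 2.3(a).

Fix the unselected coefficients. By Bézout's theorem, each value of $\Theta$ has at most $C$ preimages with $J\ne0$. Change variables, and then integrate the unselected coefficients over their range. This bounds the density of $\Theta$ by $n^Ce^{C\lambda}$. Rescaling, averaging over the indices, and normalising preserve a bound of the form $e^{C\lambda}$. ∎

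**Lemma 5.4.** *Fix $\beta>0$. For each block, with starting time $b$, let $\varphi_b:K\to[-1,1]$ be $\mathcal F_b$-measurable and satisfy*
$$
\pi(\varphi_bg^2)\le\beta\,\pi(g^2)+n^{1/10}\,\mathcal E_{b,M}(g)\qquad\text{for all }M\in K,\ g\in L^2(\pi). \tag{7}
$$
*Let $b(t)$ be the start of the block containing $t$. Then, a.s.,*
$$
\max_{n\le n'\le2n}\ \sum_{n\le t<n'}\varphi_{b(t)}(X_t)\le(\beta+o(1))\,n .
$$

*Proof.* Take $a=1/(40d)$, so that $\eta^{-4d}\le Cn^{1/10}$. We work on the $\mathcal F_n$-measurable event of Lemma 5.2, which a.s. holds eventually. Condition on $\mathcal F_b$ and on the block being frozen.

At each deep time among $b,b+4d,b+8d,\dots$ that leaves enough room in the block, attempt the event of Lemma 5.3. Stop at the first success. The expected number of attempts is at most $2\eta^{-4d}$. If $U_b$ counts the times of the block that are not deep, the time spent before a success is complete is at most $4d(U_b+\#\text{attempts}+1)$.

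Condition on the history before the successful attempt and on its success. From then on, $(X_t,M_t)$ is a Markov chain with a density $f_t$ with respect to $\pi\otimes\pi$. Its relative entropy is non-negative and initially at most $C\lambda$. Each transition has two parts.

First, $X$ moves while $M$ is held fixed. By Lemma 3.4, this lowers the relative entropy by at least
$$
e_t=\int\mathcal E_{b,M}\Big(\sqrt{f_t(\cdot,M)}\Big)\,\pi(dM).
$$
Second, the injective linear map $(x,M)\mapsto(x,(tM+x)/(t+1))$ is applied. This raises the relative entropy by exactly $d\log(1+1/t)\le d/n$.

Hence $\sum e_t\le C\lambda+md/n$ over the rest of the block. Apply (7) to $g=\sqrt{f_t(\cdot,M)}$ and integrate over $M$. This gives $\mathbb E\varphi_b(X_t)\le\beta+n^{1/10}e_t$.

Removing the conditioning, including that on the block being frozen, we obtain
$$
\mathbb E\Big[\sum_{t=b}^{b+m-1}\varphi_b(X_t)-4dU_b\ \Big|\ \mathcal F_b\Big]
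\le\beta m+C\lambda n^{1/10}+\frac{m^3}n=(\beta+o(1))\,m .
$$
There are $n/m$ blocks, and each variable in brackets is bounded by $Cm$. By the maximal form of Azuma's inequality and the Borel–Cantelli lemma, the partial sums of their martingale differences are a.s. $o(n)$. Finally, $\sum_bU_b=o(n)$ by Lemma 5.1(a). ∎

### 5.4 Convergence to the uniform distribution

**Lemma 5.5.** *For every sufficiently small $a>0$, a.s. for all large $t$ and all $M\in K$,*
$$
\frac1t\sum_{i\le t}(X_i-M)(X_i-M)^\top\succeq t^{-3a}I .
$$

*Proof.* Write $\hat x=(x,1)\in\mathbb R^{d+1}$. For a given epoch, put $k=n^{1-2a}$ and $V_0=n^{-2C_a}I$. For $1\le t\le2n$, define
$$
V_t=V_{t-1}+\omega_t\hat X_t\hat X_t^\top,\qquad
\omega_t=\frac1{k\max\{1,|\hat X_t|_{V_{t-1}}^2\}} .
$$
These matrices serve only the analysis. They satisfy
$$
\omega_t\hat X_t\hat X_t^\top\preceq V_{t-1}/k. \tag{8}
$$
Call $t$ *clipped* if $|\hat X_t|_{V_{t-1}}>1$. A clipped time multiplies the determinant by $1+1/k$. Since $\det V_{2n}/\det V_0\le n^C$, at most $Ck\log n$ times are clipped.

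Let $h\in\mathbb R^{d+1}$ be a unit vector. For large $n$, at least $n^{1-a}$ times $t\le n$ have $|\langle h,\hat X_t\rangle|\ge cn^{-C_a}$. This follows from Lemma 5.2 if the first $d$ coordinates of $h$ have norm at least $1/(2\Delta)$, and otherwise it holds for every $t$. At least half of these times are not clipped. Therefore $V_n-V_0\succeq V_0$ for large $n$.

Fix a block starting at $b$ and a point $M\in K$. Let $\Lambda$ be the linear map with $\Lambda\hat x=x-M$, and put
$$
G=\Lambda(V_b-V_0)\Lambda^\top=\sum_{i\le b}\omega_i(X_i-M)(X_i-M)^\top,\qquad
A_b=\{x\in K:|\hat x|_{V_b}^2\le2\}.
$$
We have $\Lambda V_b\Lambda^\top\preceq2G$. By (8), each term of $G$ is at most $2G/k$. The total weight lies in $[1,2n^{2a}]$, and $|x-M|_G\le2$ on $A_b$. If $\pi(A_b)\le1/16$, Lemma 3.3(b) therefore gives (7) for $\varphi_b=\mathbf 1_{A_b}$ and $\beta=1/8$, provided that $a$ is small and $n$ is large. In all other cases, put $\varphi_b=0$.

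Suppose that $\pi(A_b)\le1/16$ for every block of a late epoch. By Lemma 5.4, at least $3n/4$ of its times have $X_t\notin A_{b(t)}$. By (8),
$$
V_{t-1}\preceq(1+1/k)^mV_{b(t)}\preceq2V_{b(t)},
$$
so all these times are clipped. This contradicts the bound $Ck\log n=o(n)$.

Every late epoch thus has a block with $\pi(A_b)>1/16$. Such a set cannot lie in a slab $|\langle h,\hat x\rangle|\le c$ with $|h|=1$ and $c$ small. Since $\hat x\hat x^\top\preceq2V_b$ on $A_b$, we get $V_b\succeq cI$. Because $\Lambda\Lambda^\top\succeq I$ and $\omega_i\le1/k$,
$$
\sum_{i\le2n}(X_i-M)(X_i-M)^\top\succeq kG\succeq c\,n^{1-2a}I\qquad\text{for all }M\in K .
$$
This proves the claim for $2n\le t<4n$. ∎

**Theorem 5.6.** *Let $K$ be any convex body, let Assumption 1 hold, and let $s=1$.*

*(i) For every bounded measurable $f$, $\frac1n\sum_{t\le n}f(X_t)\to\pi(f)$ a.s. In particular, $M_n$ converges a.s. to the centroid of $K$.*

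*(ii) Let $P_*$ be the hit-and-run kernel whose direction is a uniform point of $K$ minus the centroid. For every $\ell$, the vector $(X_n,\dots,X_{n+\ell})$ converges in distribution to a stationary path of $P_*$. The spectral gap of $P_*$ is at least $(2d)^{-O(1)}$.*

*(iii) The law of $X_n$ converges to $\pi$ in total variation.*

*Proof.* (i) Assume $0\le f\le1$, and let $\varphi=\pm(f-\pi(f))$. Expanding $g$ around its mean gives, for every $\beta>0$,
$$
\pi(\varphi g^2)\le\beta\,\pi(g^2)+(1+1/\beta)\operatorname{Var}_\pi(g).
$$
By Lemmas 5.5 and 3.3(a) with a small $a$, inequality (7) holds for $\varphi$ in all late blocks. Put $\varphi_b=\varphi$ where the bound of Lemma 5.5 at time $b$ holds and implies (7), and put $\varphi_b=0$ elsewhere. Apply Lemma 5.4, sum over the epochs, and let $\beta\to0$.

(ii) By (i), a.s. the empirical measure $\mu_n$ converges weakly to $\pi$, and $M_n\to0$. Let $g$ be continuous on $K$. The map $(x,v)\mapsto\Pi_vg(x)$ is continuous wherever $v\ne0$ and the line either meets the interior of $K$ or meets $K$ only at $x$. For any other non-zero $v$, one of $\pm v$ lies on the boundary of the cone generated by $K-x$. For each $x\in K$, these directions form a null set.

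The extended continuous mapping theorem therefore gives
$$
\int\Pi_{y-M_n}g(x_n)\,\mu_n(dy)\to P_*g(x)\qquad\text{whenever }x_n\to x\text{ in }K .
$$
Likewise, $P_*g$ is continuous. The convergence is thus uniform on $K$, and
$$
\mathbb E[g(X_{n+1})\mid\mathcal F_n]-P_*g(X_n)\to0\quad\text{a.s.} \tag{9}
$$
Iterating (9) shows that $\mathbb Eg(X_{n+\ell})-\mathbb EP_*^\ell g(X_n)\to0$ for each $\ell$.

The direction of $P_*$ has a density on the sphere that is bounded below. Polar coordinates give $P_*(x,\cdot)\ge c\pi$ for every $x\in K$. Hence $P_*^\ell g\to\pi(g)$ uniformly, and $X_n$ converges to $\pi$ in distribution. Applying (9) repeatedly to products of continuous functions gives the convergence of paths.

For the gap, draw $N$ independent uniform points and take $M=0$. The expectation of their Dirichlet form is the Dirichlet form of $P_*$. For large $N$, their second-moment matrix is at least $I/2$ with probability at least $1/2$. Lemma 3.3(a) completes the proof of (ii).

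(iii) With probability tending to one, the indices $I_n,\dots,I_{n+d-1}$ are at most $n$. On this event, the conditional law $\nu_n$ of $X_{n+d}$, given $\mathcal F_n$ and these indices, is determined by $n$, $M_n$, and
$$
\theta_n=(X_n,X_{I_n},\dots,X_{I_{n+d-1}}).
$$
By (i) and (ii), $(M_n,\theta_n)$ converges in distribution to $(0,\theta)$, where $\theta=(x,y_1,\dots,y_d)$ consists of independent uniform points. By Skorokhod's representation, we may take this convergence to be almost sure. A.s., $x$ is interior and the $y_j$ are linearly independent.

Let $\nu_\theta$ be the law after $d$ moves from $x$ along $y_1,\dots,y_d$. Chords through interior points depend continuously on the point and the direction. The joint density of the $d$ move coefficients $\tau_j$ therefore converges almost everywhere, and hence in $L^1$ by Scheffé's lemma.

The polynomial map $\tau\mapsto X_{n+d}$ converges in $C^1$ on compact sets to the invertible affine map $\tau\mapsto x+\sum_j\tau_jy_j$. A change of variables gives $\nu_n\to\nu_\theta$ in total variation. Finally, $\mathbb E\nu_\theta=\pi$, since each $\Pi_{y_j}$ preserves $\pi$. Bounded convergence proves (iii). ∎

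## 6. Conclusion

Artificial centering hit-and-run samples the uniform distribution on every convex body, provided only that its warm-up points do not lie in a hyperplane. It needs no additional isotropic moves, no regularisation, and no end to the adaptation. Its limiting relaxation time is polynomial in the dimension, whatever the shape of the body. With polynomial thinning, it also corrects an exponentially distorted warm-up set in polynomial time.

We have not optimised the exponents and do not claim that they compete with those of dedicated rounding algorithms. Whether the burn-in is polynomial without thinning remains open. The main obstacle in our proof is the covering argument of Lemma 5.1, whose constants are at least exponential in the dimension.
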